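# Tight Amortized Bounds for Deterministic Approximate Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-multiplicative-accurate counter lets a read be wrong by a factor of $k$. We determine the amortized step complexity of its deterministic, wait-free, linearizable implementations for $n$ processes, for every $k$ bounded away from $1$. It is
$$\Theta\Big(1+\log^+\frac{n}{k^2}+\log^+\Big(\log^* n-\log^*\frac{k^2}{n}\Big)\Big),\qquad \log^+x=\log\max(1,x).$$
The upper bound uses only read/write registers and holds in executions of any length. For small $k$, it uses fixed tables whose existence is proved by the probabilistic method. The lower bound also allows test&set. In particular, the complexity is $\Theta(\log n)$ for every constant $k>1$, which answers a question of Hendler, Khattabi, Milani and Travers. For $k=\sqrt n$ it is $\Theta(\log\log^* n)$, which corrects their constant bound.

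## I. Introduction

Many concurrent programs need only a rough idea of how often an event has occurred. It is therefore natural to ask how many shared-memory accesses can be saved by giving up exact answers while keeping linearizability [1].

A counter has two operations, *CounterIncrement* and *CounterRead*. It is *$k$-multiplicative-accurate* if a read that follows $v$ increments in the linearization returns a value in $[v/k,\,kv]$. This paper gives the asymptotically exact trade-off between $k$ and the amortized number of steps per operation.

### A. Related Work

Aspnes, Attiya and Censor-Hillel [2] build an exact counter from a tree of max registers. An increment takes $O(\log^2 n)$ steps as long as the count is polynomial in $n$. Baig, Hendler, Milani and Travers [3] obtain $O(\log^2 n)$ amortized steps in executions of any length.

The closest work is by Hendler, Khattabi, Milani and Travers [4]. Their main theorem states that constant amortized complexity is achievable for $k\ge\sqrt n$, using reads, writes and test&set. Building on Attiya and Hendler [5], they prove an $\Omega(\log(n/k^2))$ amortized lower bound. They ask whether $o(\log^2 n)$ is achievable for constant $k$.

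Johnen, Khattabi, Milani and Welch [6] later studied the worst-case complexity of read/write approximate counters limited to $m$ increments, obtaining reads in $O(\log\log m)$ steps. For constant $k$ and polynomial $m$, the fastest earlier approach we know rounds the values in the tree of [2] and takes $O(\log n\log\log n)$ steps per increment. Randomized approximate counters appear in [7], [8].

We use several known ideas:

- Batching increments locally comes from [4], and publishing the order of magnitude of the count in a max register from [6].
- Recording increments in an array through an expander comes from Aspnes and Censor [7].
- Evaluating a monotone circuit in shared memory comes from [2]. Our circuit is a standard layered construction of approximate majority.
- Fixing random schedules that work against every adversary follows Anderson and Woll [9].
- Our walks backtrack as in the noisy search of Feige, Raghavan, Peleg and Upfal [10].
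- The ranks in Section IV are Horton–Strahler numbers.
- The lower bound uses awareness arguments [4], [5], covering and halving [2], [11], and the erasure of processes familiar from mutual exclusion lower bounds [12].

### B. Our Contribution

Throughout, let
$$\kappa=k^2/n,\qquad \Delta=\log^*n-\log^*\kappa,\qquad F(n,k)=1+\log^+(1/\kappa)+\log^+\Delta .$$

**Main Theorem.** *Fix $k_0>1$. Let $n\ge2$ and let $k\ge k_0$ be real.*

1. *There is a deterministic wait-free linearizable unbounded $k$-multiplicative-accurate counter from read/write registers, with amortized step complexity $O(F(n,k))$ and worst-case step complexity $O(n)$. The constants depend only on $k_0$.*
2. *Every deterministic linearizable implementation from read, write and test&set has amortized step complexity $\Omega(F(n,k))$.*

*Small $k$.* For every constant $k>1$ we obtain $\Theta(\log n)$. This improves the $O(\log^2 n)$ bound of [3] for approximate counting, and also removes the $\log\log n$ factor for polynomially bounded counters.

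*Large $k$.* Constant amortized complexity is possible exactly when $\Delta$ is bounded above, for example when $k\ge\sqrt{n\log\log n}$. Test&set is not needed for it.

At $k=\sqrt n$ the complexity is $\Theta(\log\log^*n)$, so Theorem III.9 in the arXiv version of [4] cannot hold as stated. The difficulty can also be seen directly in Algorithm 1 of that version. If each process increments $k-1$ times, only the first switch is set and a read returns $k$. This is too small whenever $n(k-1)>k^2$. Our proofs do not depend on the results of [4].

## II. Model and Preliminaries

There are $n$ asynchronous, crash-prone processes with distinct identifiers. A *step* applies one primitive to one base object, and local computation is free. Registers are atomic and multi-writer. A test&set stores $1$ and returns the previous value.

The *amortized step complexity* is the supremum, over finite executions, of the number of steps divided by the number of operations invoked. This is the measure used in [3], [4].

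Logarithms are to base $2$, and $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most $1$. We write $x^+=\max(x,0)$. A *cell* is a one-bit register, initially $0$, to which only $1$ is ever written; we then say it is *set*.

We use one published result.

**Fact** ([2]). *A wait-free linearizable max register with values in $\{0,\dots,J\}$ can be implemented from read/write registers with $O(1+\log J)$ steps per operation.*

In each execution we fix linearization points for the max register operations and regard these operations as atomic.

## III. An Unbounded $k$-multiplicative-accurate Counter

Algorithm 1 is parameterized by a procedure *Announce* and by integer thresholds
$$0=T_0<T_1=1<\dots<T_J,\qquad T_J\ge n^3k/(k-1).$$
Sections IV and V supply these. Let $\mathrm{lev}(z)=\max\{j\le J:T_j\le z\}$.

```
Algorithm 1: code for process p
Shared: max register M over {0,...,J}; registers C[1..n], flag[1..n]
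Persistent local variables: c, z          (everything is initially 0)

CounterIncrement():
 1  c ← c + 1
 2  if c < T_J then Announce(c)
 3  if c = T_J then M.write(J)
 4  if n² divides c then
 5      C[p] ← c
 6      for q ← 1,...,n do flag[q] ← 1

CounterRead():
 7  j ← M.read()
 8  if j < J then return ⌊k⌋·T_j
 9  if flag[p] = 1 then
10      flag[p] ← 0;  z ← C[1] + ... + C[n]
11  return z
```

### A. The CounterIncrement operation

While the count is small, *Announce* keeps $M$ up to date. It must guarantee the following two properties.

- **(A)** Whenever $M=j$, at least $T_j$ increments have been invoked.
- **(B)** If $M=i$ at time $s$ and $M=j<J$ at time $t\ge s$, then at most $k\lfloor k\rfloor T_j-T_i$ increments are invoked after $s$ and complete by $t$.

Line 3 respects (A). Moreover, every increment that completes while $M<J$ has executed *Announce*.

### B. The CounterRead operation

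Until $M$ reaches $J$, a read uses $M$ alone. After that, an additive error of $n^3$ is acceptable. The reader returns a cached sum of the batches in $C$, which it refreshes when its flag is raised.

### C. Proof

#### 1) Linearizability

**Lemma III.1.** *If (A) and (B) hold, Algorithm 1 is a linearizable $k$-multiplicative-accurate counter.*

*Proof.* Scan the execution, and let $v$ be the number of increments linearized so far. We use two rules.

1. An increment that responds without having been linearized is linearized at its response.
2. When $M$ rises to $j$, pending increments that are not yet linearized are linearized one at a time until $v\ge T_j$. They are taken in order of response time, with those that never respond last.

Rule 2 can be carried out by (A). Hence $v\ge T_j$ whenever $M=j$.

Suppose $M=j<J$ at time $t$. Let $s\le t$ be the last time at which rule 2 linearized an increment that is not complete by $t$. If there is no such time, let $s$ be the start of the execution. Let $i$ be the value of $M$ at $s$.

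Immediately after $s$ we have $v=T_i$. By the order in rule 2, every increment invoked before $s$ and complete by $t$ is linearized by then. Every increment linearized in $(s,t]$ is complete by $t$, so it was invoked after $s$. By (B), $v\le k\lfloor k\rfloor T_j$ at time $t$. A read returning at line 8 is therefore correct when linearized at line 7.

Now let a read by $p$ execute line 7 at time $s$ and return $z$ at line 11. Consider an execution of lines 5–6 that was completed before $s$. Only $p$ clears $\mathit{flag}[p]$, and it reads all of $C$ after each clearing. So the returned sum was computed from reads made after that write to $C$.

Thus $z$ omits at most $n(n^2-1)$ increments completed by $s$. At most $n$ increments are pending at any time, so $v\le z+n^3$ at time $s$. At the response, at least $z$ increments have been invoked, so $v\ge z-n$.

Since $v$ grows in unit steps, the read's interval contains a point where $|v-z|\le n^3$. We linearize the read there. At that point $v\ge T_J$, so $|v-z|\le(1-1/k)v$, which gives $v/k\le z\le kv$. All remaining incomplete operations are discarded. ∎

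#### 2) Wait-freedom and complexity analysis

**Lemma III.2.** *Excluding the steps of Announce, operations take $O(1+\log J)$ amortized steps and $O(n+\log J)$ steps in the worst case.*

*Proof.* The worst-case bound is immediate. One execution of lines 5–6 takes $n+1$ steps and causes at most $n$ executions of line 10. The resulting $O(n^2)$ steps are charged to the $n^2$ increments of that batch. ∎

## IV. Announcing Increments for Large $k$

In this section $k\ge n^{0.45}$, and $n$ exceeds a sufficiently large absolute constant $n_0$.

Let $\mu=\min(1,\kappa)$ and $T_2=\lceil(96/\mu)^2\rceil$. Since $1/\mu\le n^{0.1}$, we have $T_2\le n^{1/4}$. For $j\ge2$, let
$$T_{j+1}=\min\big(\lfloor2^{\kappa T_j/48}\rfloor,\ \lfloor n^{1/4}\rfloor T_j,\ 2n^3\big),$$
stopping at $T_J=2n^3$. Let $h\ge0$ be the least integer with $(4/3)^h\ge16T_2/\kappa$. Then $h=O(1+\log^+(1/\kappa))$.

### A. The Announce procedure

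For each $r\ge0$ with $2^r<T_J$ there is a complete binary tree of depth
$$h_r=\min(\lfloor\log n\rfloor,\ h+3\cdot2^r).$$
Processes are assigned evenly to its leaves, at most $2n/2^{h_r}$ to each. Every node has one cell for each *rank* $0,\dots,h_r$.

*Announce*$(c)$ does nothing unless $c=2^r$ for some $r$. In that case the process starts at its leaf of tree $r$ with rank $\rho=0$ and climbs. At each non-root node it does the following:

1. It sets the node's cell for rank $\rho$.
2. It reads the sibling's cell for rank $\rho$, and increases $\rho$ by one if that cell is set.
3. It moves to the parent.

At the root it writes $\mathrm{lev}(2^{r+\rho})$ to $M$.

### B. Proof

**Lemma IV.1.** *If a process reaches the root of tree $r$ with rank $\rho$, then at least $2^\rho$ processes have entered that tree. Conversely, at most $2n(3/4)^{h_r}2^\rho$ processes reach the root with rank at most $\rho$.*

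*Proof.* By induction on height, arriving at a node with rank $\rho$ requires $2^\rho$ participants below that node. Indeed, a rank increases only when equal ranks have occurred in two disjoint subtrees.

For the converse, fix a set $P$ of processes that reach the root. For a node $u$ of height $e$, let $P_u$ be the members of $P$ assigned below $u$. If $P_u\neq\emptyset$, let $\rho_u$ be the largest rank with which one of them arrives at $u$. We claim that
$$|P_u|\le(2n/2^{h_r})\,(3/2)^e\,2^{\rho_u}.$$
This holds at the leaves. Suppose both children of $u$ have the same largest rank $\rho'$, and take a process attaining it on each side. Each writes before it reads, so one of them sees the other's cell. Then $\rho_u\ge\rho'+1$, and the claim follows.

Otherwise one child has no members of $P$, or the two largest ranks differ. The children's bounds then add up to at most $3/2$ times the larger one, and the claim follows again. Taking $u$ to be the root proves the lemma. ∎

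**Lemma IV.2.** *Properties (A) and (B) hold.*

*Proof.* Every process entering tree $r$ has invoked $2^r$ increments, so Lemma IV.1 gives (A).

For (B), suppose $M=j<J$. If $j=0$, no increment has completed, because the first increment of each process writes a positive level.

Let $j\ge1$ and $y=T_{j+1}$. Let $n_r$ be the number of processes that have completed at least $2^r$ increments. The number of completed increments is at most $\sum_r2^rn_r$. Every completed announcement had $2^{r+\rho}<y$, so Lemma IV.1 gives
$$2^rn_r\le\min\big(n2^r,\ 2n(3/4)^{h_r}y\big).$$
We have $(3/4)^{h_r}\le\frac43n^{-0.41}+(3/4)^h2^{-2^r}$, and there are $O(\log n)$ trees. Hence
$$\sum_r2^rn_r\le n^{0.6}y+S,\qquad S=\sum_{r\ge0}\min\big(n2^r,\ 2n(3/4)^h2^{-2^r}y\big).$$
The first term is at most $n^{0.85}T_j\le k^2T_j/8$. We show that $S\le k^2T_j/8$ as well.

- If $j=1$, then $S\le2n(3/4)^hT_2\le k^2/8$.
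- If $j\ge2$, the terms with $2^r\le\log y$ contribute at most $2n\log y$, and the others at most $4n$. So $S\le6n\log y\le6n\kappa T_j/48=k^2T_j/8$.

Thus at most $k^2T_j/4\le k\lfloor k\rfloor T_j-T_j$ increments have completed, which implies (B). ∎

**Lemma IV.3.** $J=O(1+\Delta^+)$.

*Proof.* For $T\ge T_2$ we have $\kappa T/48\ge\max(2\sqrt T,\kappa)$. Hence $\lfloor2^{\kappa T/48}\rfloor\ge\max(2^{\sqrt T},\kappa)$, and the thresholds strictly increase.

The second or third term in the definition of $T_{j+1}$ attains the minimum only $O(1)$ times. After one use of the first term, the threshold is at least $\kappa$. Every two further uses take a threshold $T$ to at least $2^{2^{\sqrt T/2}}\ge2^T$, raising its $\log^*$ by at least one. Finally, $\log^*(2n^3)\le\log^*n+1$. ∎

A process that invokes $c$ increments spends
$$\sum_{2^r\le c}O(h+2^r+\log J)=O\big(c\,(1+h+\log J)\big)$$
steps in *Announce*, and $O(\log n)$ steps in any one call. Together with Lemmas III.1, III.2, IV.2 and IV.3, this proves the following.

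**Theorem IV.4.** *For $n>n_0$ and $k\ge n^{0.45}$, there is a wait-free linearizable read/write $k$-multiplicative-accurate counter with $O(F(n,k))$ amortized and $O(n)$ worst-case step complexity.*

## V. Announcing Increments for Small $k$

Here we reach any constant accuracy in $O(\log n)$ amortized steps. We build three auxiliary objects:

- A *test* compares the number of its callers with a fixed threshold.
- A *guesser* suggests which threshold to test.
- An *estimator* combines the two to approximate the number of its callers.

Each call on such an object carries a *token* from $[N]=\{1,\dots,N\}$, where $N\ge2$. No token is used twice on the same object. These objects need not be linearizable. Throughout, $0<\varepsilon\le1$.

### A. Fixed tables

Our procedures run for $R$ rounds. The positions they occupy form a *walk*: a sequence $i_1,\dots,i_R$ with $i_1=0$ and $i_{t+1}\in\{i_t+1,(i_t-1)^+\}$. A *scenario* is a sequence $(B_i)_{i\ge0}$ of events in a finite probability space $\Omega$.

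**Lemma V.1.** *Let $R\ge\log N$. For each $u\in[N]$, let $\mathcal S_u$ be a family of at most $4^{uR}$ scenarios. There is a table $\omega:[N]\times[R]\to\Omega$ with the following property. For every $u$, every set $P$ of $u$ tokens, every scenario in $\mathcal S_u$, and every choice of walks $(i_{a,t})_t$ for $a\in P$,*
$$\sum_{(a,t)\in P\times[R]\,:\ \omega(a,t)\in B_{i_{a,t}}}\log\frac1{\Pr[B_{i_{a,t}}]}\le7uR .$$

*Proof.* Draw the entries independently. For a given $u$, there are at most $2^{uR}\cdot4^{uR}\cdot2^{uR}\cdot2^{uR}$ choices of $P$, the scenario, the walks and a subset of $P\times[R]$. If the logarithms over that subset sum to more than $7uR$, then the probability that all its entries lie in their events is below $2^{-7uR}$. The total failure probability is at most $\sum_{u\ge1}2^{-2uR}<1$. ∎

The lemma covers all walks at once, so the scheduler may know the table.

### B. The test

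**Lemma V.2.** *For each integer $\theta\ge1$ there is a read/write object, the $(\theta,\varepsilon)$-test, whose calls take $O(\varepsilon^{-7}\log N)$ steps and satisfy the following.*

- **(T1)** *A call returns true only if more than $\theta$ calls have been invoked.*
- **(T2)** *At most $(1+\varepsilon)\theta$ calls return false.*

*Proof.* If $(1+\varepsilon)\theta\ge N$, every call simply returns false. Assume otherwise.

**Layers.** Let $D=\lceil12\varepsilon^{-1}\log N\rceil$ and $u_1=\lfloor(1+\varepsilon/2)\theta\rfloor+1\le3\theta$. Let $s_0$ be the power of two in $[100D\theta/\varepsilon,\,200D\theta/\varepsilon)$. Layer $i$ has $s_i=s_0/2^i$ cells for $0\le i\le L$, where $s_L=8$. The *density* of a subset of a layer is the fraction of the layer it occupies. Put $\delta=D\theta/s_0$ and $\eta=\varepsilon\delta/8$, so that $\varepsilon^2/1600<\eta\le1/8$.

Give each token a list of $D$ cells of layer $0$, such that:

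- **(i)** The lists of any $u_1$ tokens cover a set of density at least $\delta+2\eta$.

To see that such lists exist, draw all entries uniformly and independently. Among $Du_1$ draws, the probability that at least $r=\lceil\varepsilon Du_1/6\rceil$ repeat an earlier draw is at most
$$\binom{Du_1}{r}\Big(\frac{Du_1}{s_0}\Big)^r\le\Big(\frac{18e}{100}\Big)^r\le2^{-r}\le N^{-2u_1}.$$
A union bound gives lists in which any $u_1$ tokens cover at least $(1-\varepsilon/6)Du_1\ge(1+\varepsilon/4)D\theta$ cells. This is (i).

Next, give each cell of layer $i\ge1$ a list of $O(\eta^{-2})$ *inputs* in layer $i-1$, such that:

- **(ii)** For every subset $X$ of layer $i-1$, and for at least $7/8$ of the cells of layer $i$, the fraction of the cell's inputs lying in $X$ differs from the density of $X$ by less than $\eta$.

With random inputs, Hoeffding's inequality makes the failure probability at most $2^{-32}$ for a given cell and a given $X$. The union bound $2^{2s_i}\,2^{s_i}\,(2^{-32})^{s_i/8}<1$ shows that suitable inputs exist for each layer.

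The *quota* of a cell is $\delta+\eta$ in layer $1$ and $1/4$ in higher layers. To *evaluate* a cell, a process reads its inputs and sets the cell if the fraction found set reaches the quota.

**The procedure.** Let $R=\max(\lceil800D/\varepsilon^2\rceil,2L)$, and let $d$ be a large absolute constant. An element of $\Omega$ consists of $d$ *probe cells* and $d$ *work cells* in every layer, all uniform and independent. The table $\omega$ is fixed below.

A call with token $a$ first sets the $D$ cells in its list. It then performs $R$ rounds, starting at position $0$ and using $\omega(a,t)$ in round $t$. A round at position $i$ proceeds as follows.

- If $i=0$, the round succeeds. If $i=L$, it fails. Otherwise the call reads the probe cells of layer $i$, and the round succeeds if at least half of them are set.
- On success, the call evaluates the work cells of layer $i+1$ and moves to $i+1$. On failure, it moves to $i-1$.

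Finally, the call reads layer $L$ and returns true if it finds at least two cells set. It takes $O(R\eta^{-2})=O(\varepsilon^{-7}\log N)$ steps in total.

**Property (T1).** While at most $\theta$ calls have been invoked, the set cells of layer $0$ have density at most $\delta$. By (ii) and induction, the set cells of each higher layer have density at most $1/8$. So at most one cell of layer $L$ is set.

**Choice of the table.** Let $f=\lfloor(1+\varepsilon)\theta\rfloor+1$ and $u=f-u_1+1>\varepsilon\theta/2$. Consider any choice of:

- a subset $X_0$ of layer $0$ of density at least $\delta+2\eta$;
- subsets $X_i,Y_i$ of layer $i$ of densities $3/8$ and $3/4$, for $1\le i\le L$.

Let $K_i$ consist of the cells of layer $i$ whose inputs in $X_{i-1}$ suffice to reach the quota. By (ii), $K_i$ has density at least $7/8$, so $K_i\setminus Y_i$ has density at least $1/8$.

For $i<L$, let $B_i$ be the event that one of the following holds:

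- **(a)** $i>0$ and at least half of the probe cells of layer $i$ lie in $X_i$;
- **(b)** $i>0$ and fewer than half of them lie in $Y_i$;
- **(c)** no work cell of layer $i+1$ lies in $K_{i+1}\setminus Y_{i+1}$.

For $i\ge L$, let $B_i=\emptyset$. If $d$ is large enough, then $\Pr[B_i]\le2^{-32}$ for all $i$. There are at most $4^{2s_0}\le4^{uR}$ such scenarios. Let them form $\mathcal S_u$, let the other families be empty, and take $\omega$ from Lemma V.1.

**Property (T2).** Suppose $f$ calls return false. Order them by the time they finish writing to layer $0$. Let $X_0$ be the set of cells written there by the first $u_1$ of them; by (i), it has the required density. Let $P$ consist of the calls numbered $u_1,\dots,f$. All of $X_0$ is set before any of these $u$ calls begins its rounds.

Order the cells of each layer $i\ge1$ by the time they are first set, with cells that are never set last. Let $X_i$ be the first $3/8$ of them and $Y_i$ the first $3/4$. If a cell outside $X_i$ is set, then all of $X_i$ is set, and likewise for $Y_i$. Call a round at position $i$ *bad* if its table entry lies in $B_i$.

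Consider a successful round at position $i-1$, by a call in $P$, that is not bad. We claim that all of $X_{i-1}$ is set before its evaluations begin. For $i-1=0$ this was shown above. Otherwise, since (a) is false, the round found a set cell outside $X_{i-1}$. Since (c) is false, the round then sets a cell outside $Y_i$. Hence all of $Y_i$ is set when the round ends.

Pair each move of a call from $i$ down to $i-1$ with its latest earlier move from $i-1$ up to $i$. These pairs are disjoint. Suppose the upward round of a pair is not bad, so that all of $Y_i$ is set after it. Then $i\ne L$, since the call returns false. The downward round therefore found fewer than half of its probe cells set, so it satisfies (b). Thus every pair contains a bad round.

Each call makes at least $(R-L)/2\ge R/4$ downward moves. The sum in Lemma V.1 is therefore at least $32\cdot uR/4>7uR$, a contradiction. ∎

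### C. The guesser

A binary search over thresholds would use $\Theta(\log\log N)$ tests per call. The next object reduces this to a constant on average.

**Lemma V.3.** *There is a read/write object whose calls take $O(\log N)$ steps and return nonnegative integers $g=O(\log N)$, with the following property. In any execution with $V\ge1$ invoked calls, the returned values satisfy $\sum|g-\log V|=O(V)$.*

*Proof.* Let $R=4\lceil\log N\rceil$. For $0\le j<R$, layer $j$ has $2^{j+128}R$ cells. Let $d$ be a constant with $(1-2^{-128})^d\le2^{-128}$.

We use two tables. An entry of the *write table* names $d$ cells in each layer, and an entry of the *read table* names one cell in each layer. Both underlying probability spaces are uniform.

A call performs $R$ rounds, starting at position $0$. At position $j$, it sets its $d$ write cells of layer $j$ and then reads its read cell of layer $j$. If that cell is set, the round succeeds and the call moves to $j+1$. Otherwise the round fails and the call moves to $(j-1)^+$. The call returns the $(R/2)$-th smallest of the positions of its $R$ rounds.

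**Choice of the tables.** For each $\ell\ge1$ with $u=2^{\ell+129}\le N$, consider all choices of subsets $Z_j$ of density $2^{-128}$ in the layers $j\le\ell$. These layers have at most $uR$ cells in total, so there are at most $2^{uR}$ choices. Each choice defines two scenarios:

- for the write table, $B_j$ is the event that no write cell of layer $j$ lies in $Z_j$;
- for the read table, $B_j$ is the event that the read cell of layer $j$ lies in $Z_j$.

In both, $B_j=\emptyset$ for $j>\ell$. All these events have probability at most $2^{-128}$. Fix the write table by Lemma V.1.

For a set $P$ of tokens, let $W_j(P)$ be the set of cells of layer $j$ that the write table names for those tokens. For every nonempty $P$, add to the read table's family $\mathcal S_{|P|}$ the scenario in which $B_j$ is the event that the read cell lies in $W_j(P)$. Each family $\mathcal S_u$ now has at most $2^{uR}+N^u\le4^{uR}$ members. Fix the read table by Lemma V.1.

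**Guesses that are too small.** We show that fewer than $u=2^{\ell+129}$ calls return a value below $\ell$. Suppose $u$ calls do. Then $u\le N$, and so $\ell\le R/4$.

Let $Z_j$ be the last $2^{-128}$ fraction of layer $j$, in the order in which cells are first set. A round that writes inside $Z_j$ and then reads outside $Z_j$ succeeds. By Lemma V.1 for the two tables, the $u$ calls have at most $14uR/128<uR/8$ failures at positions at most $\ell$.

On the other hand, each of these calls has at least $R/2$ rounds at positions below $\ell$. Its successes at position $j$ exceed its failures at $j+1$ by at most one. If it has $\phi$ failures at positions at most $\ell$, then $R/2\le\ell+2\phi$, so $\phi\ge R/8$. This is a contradiction.

Summing over $1\le\ell\le\lceil\log V\rceil$ gives $\sum(\log V-g)^+=O(V)$.

**Guesses that are too large.** Let $P$ be the set of all $V$ tokens used, and extend unfinished walks arbitrarily. A success at position $j$ reads a cell of $W_j(P)$, an event of probability at most $dV/2^j$.

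A call returning $g\ge1$ has at least $R/2$ rounds at positions at least $g$. Each failure among them is paired with a distinct earlier success one position lower. So the call has at least $R/4$ successes at positions at least $g-1$. Lemma V.1 gives
$$\frac R4\sum\big(g-1-\log(dV)\big)^+\le7VR .$$
Hence $\sum(g-\log V)^+=O(V)$. ∎

### D. The estimator

From now on, let $T_0=0$ and $T_{i+1}=\lfloor(1+\varepsilon)T_i\rfloor+1$. Then
$$(1+\varepsilon)T_i\le T_{i+1}\le(1+\varepsilon)T_i+1.$$

**Lemma V.4.** *There is a read/write object whose calls return positive integers and satisfy the following.*

- **(E1)** *A returned value is at most the number of calls invoked so far.*
- **(E2)** *For each integer $y\ge0$, at most $(1+\varepsilon)^6y$ calls return a value at most $y$.*
- **(E3)** *An execution with $V$ invoked calls has $\varepsilon^{-O(1)}\,O(V\log N)$ steps, and each call takes $\varepsilon^{-O(1)}\,O(\log^2N)$ steps.*

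*Proof.* We use one guesser, a *coarse* $(2^j,1)$-test $G_j$ for each $j\ge0$, and a *fine* $(T_i,\varepsilon)$-test for each $i\ge1$. Tests with threshold at least $N$ need no memory. By convention, $G_{-1}$ always returns true. A call proceeds as follows.

1. It obtains a guess $g$ and calls $G_g$. If the answer is true, it calls $G_{g+1},G_{g+2},\dots$ until one returns false. Otherwise it calls $G_{g-1},G_{g-2},\dots$ until one returns true. In both cases it finds $j\ge0$ for which $G_{j-1}$ returned true and $G_j$ returned false.
2. It calls each fine test whose threshold $\theta$ satisfies $2^{j-1}<\theta\le2^j/\varepsilon$.
3. It returns the maximum of $\lfloor2^{j-1}\rfloor+1$ and the values $\theta+1$ for the fine tests that returned true.

Property (E1) follows from (T1).

Property (E2) is trivial for $y=0$. For $y\ge1$, let $\theta$ be the least $T_i\ge y$. Then $\theta\le(1+\varepsilon)(y-1)+1\le(1+\varepsilon)y$. A call returning at most $y$ has $2^{j-1}<\theta$. So either it received false from the fine test with threshold $\theta$, or it received false from $G_j$ with $2^j<\varepsilon\theta$. By (T2), the number of such calls is at most
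$$(1+\varepsilon)\theta+\sum_{2^j<\varepsilon\theta}2^{j+1}\le(1+5\varepsilon)\theta\le(1+\varepsilon)^6y .$$

For (E3), each call uses $O(\varepsilon^{-1}\log(2/\varepsilon))$ fine tests and $O(\log N)$ coarse tests. It remains to show that only $O(V)$ coarse tests are called in total.

By (T1), an upward search uses at most $(\log V-g)^++2$ tests. A downward search receives at most $(g-\log V)^++1$ false answers at indices above $\log V$, and makes at most one call that is unfinished or returns true. By (T2), the false answers at indices at most $\log V$ number at most $4V$ over the whole execution. Lemma V.3 now gives the bound. ∎

### E. The Announce procedure

A single estimator does not give (B). Once pending increments have been counted, later increments must be counted in addition to them. We therefore use one estimator for each level of $M$.

Let $1<k\le2$ and $\varepsilon=k^{1/8}-1$. Let $J$ be the least index with $T_J\ge n^3k/(k-1)$, and let $W=\lceil\log_{1+\varepsilon}(1/\varepsilon)\rceil$. The $c$-th increment of process $p$ uses the token $(p,c)$, so we take $N=nT_J$.

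```
Algorithm 2: Announce(c), code for process p
Shared: estimators Est_0, ..., Est_{J-1}

 1  b ← M.read()                          (b is the base of this increment)
 2  if b < J then
 3      for each i in {0} ∪ {max(0, b−W), ..., b} do
 4          x ← call Est_i with token (p, c)
 5          M.write(lev(T_i + x))
```

**Lemma V.5.** *Properties (A) and (B) hold.*

*Proof.* For (A), we show by induction on time that when line 4 returns $x$, at least $T_i+x$ increments have already read their bases. For $i=0$ this follows from (E1).

For $i\ge1$, consider the first write that raised $M$ to $i$ or more. It precedes the caller's read of $b$, so its value is at most $b<J$, and it was issued by *Announce*. By induction, at least $T_i$ increments had read their bases before that write, and these bases are below $i$. By (E1), at least $x$ increments have called $\mathit{Est}_i$, and their bases are at least $i$. The two sets are disjoint, which proves the claim.

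For (B), let $u$ be the number of increments in question. Their bases lie in $[i,j]$.

If $i\ge j-W$, all of them called $\mathit{Est}_i$. Since $M=j<J$ after they completed, each received a value at most $T_{j+1}-1-T_i$. By (E2),
$$T_i+u\le(1+\varepsilon)^6(T_{j+1}-1)\le(1+\varepsilon)^7T_j .$$
If $i<j-W$, then $T_i\le\varepsilon T_j$, and the same argument for $\mathit{Est}_0$ gives $u\le(1+\varepsilon)^7T_j$. In both cases, $T_i+u\le(1+\varepsilon)^8T_j=kT_j$. ∎

Each increment calls at most $W+2$ estimators, and $\log J\le\log N=O(\log(n/\varepsilon))$. Applying (E3) to each estimator, together with Lemmas III.1, III.2 and V.5, gives the following.

**Theorem V.6.** *For $n\ge2$ and $1<k\le2$, there is a deterministic wait-free linearizable read/write $k$-multiplicative-accurate counter with amortized step complexity $(k-1)^{-O(1)}\,O(\log n)$. For fixed $k$, its worst-case step complexity is $O(n)$.*

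Part 1 of the Main Theorem follows. If $n>n_0$ and $k\ge n^{0.45}$, use Theorem IV.4. Otherwise $\log n=O(F(n,k))$, and we use Theorem V.6 with accuracy $\min(k_0,2)$.

## VI. A Matching Amortized Step Complexity Lower Bound

Fix a deterministic linearizable implementation from read, write and test&set, with finite amortized step complexity $\lambda-1$. In this section, we count each invocation as an extra step that accesses nothing, and each operation responds with its last step. An execution with $s$ steps then contains at least $s/\lambda$ operations.

An increment followed by another process's read requires at least one access. So $\lambda-1\ge1/2$, and it suffices to prove $\lambda=\Omega(F(n,k))$.

### A. Technical lemmas

A step is *modifying* if it is a write, or a test&set that finds a value other than $1$. Within an execution fragment, the *source* of a read or test&set is the last earlier modifying step on the same object, if there is one.

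A set of steps of the fragment is *closed* if, with each step, it contains that step's source and all earlier steps of the same process. The *past* of a step is the least closed set containing it. The past of a process is the past of its last step.

In a *lock-step run*, each participating process that has not finished takes one step per round. Within a round, invocations and reads come first, then test&sets, then writes.

**Lemma VI.1.** *A closed set of steps, taken in the original order, is an execution fragment from the same configuration, with the same responses. In a lock-step run, the past of a step in round $t$ has fewer than $3^t$ steps.*

*Proof.* The first statement follows by induction. Each retained step is taken in the same local state as before. A read or test&set finds the value left by its source, or the starting value if it has no source.

For the second, let $a_t$ be the largest size of a past in the first $t$ rounds, with $a_0=0$. A source either lies in an earlier round, or is a modifying test&set of the current round whose own source, if any, lies in an earlier round. Hence $a_t\le3a_{t-1}+2$, so $a_t\le3^t-1$. ∎

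The next bound is due to [4], following [5]. We include a short proof for completeness.

**Lemma VI.2.** $\lambda=\Omega(\log^+(n/k^2))$.

*Proof.* Let every process perform one increment followed by one read, in a lock-step run of $t=\lceil4\lambda\rceil$ rounds. There are at most $2n\lambda$ steps, so at least $n/2$ processes finish. Among them, the one whose read is invoked last returns some $x\ge n/(2k)$. Its past is an execution with fewer than $3^t$ increments in which it still returns $x$. Hence $n/(2k)\le k3^t$. ∎

Designate $\lceil n/2\rceil$ processes as *incrementers*, which only increment, and the others as *readers*. The next lemma gives a short extension that looks like a very long one on every small set of objects. We write $|\alpha|$ for the number of steps in $\alpha$.

**Lemma VI.3.** *Let $Q\ge1$, and let $\alpha$ be an execution by incrementers with $|\alpha|\le n/4$. Put $\tau=\lceil8\lambda(\kappa|\alpha|+2)\rceil$. There is an extension $\gamma(\alpha)$ of at most $2Q\cdot9^\tau$ steps with the following property. For every set $Y$ of at most $Q$ objects, $\alpha$ has an extension $\gamma_Y$ such that:*

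1. *$\alpha\gamma(\alpha)$ and $\alpha\gamma_Y$ leave the same values in $Y$;*
2. *$\alpha\gamma_Y$ contains more than $k^2|\alpha|$ completed increments.*

*Both extensions involve only incrementers that do not appear in $\alpha$.*

*Proof.* There are $m\ge n/4$ incrementers absent from $\alpha$. After $\alpha$, let them increment repeatedly in a lock-step run of $\tau$ rounds.

Call an object *popular* if it is accessed in the pasts of more than $m/(2Q)$ of these processes. By Lemma VI.1, at most $2Q\cdot3^\tau$ objects are popular. Let $\gamma(\alpha)$ be the union of the pasts of the last modifying steps on the popular objects. It has at most $2Q\cdot9^\tau$ steps.

Given $Y$, at least $m/2$ processes have pasts that access no unpopular object of $Y$. Add their pasts to $\gamma(\alpha)$ to obtain $\gamma_Y$. Both sets of steps are closed. On each popular object they have the same last modifying step, if any. On each unpopular object of $Y$ they have exactly the same steps. This proves (1).

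The fragment $\gamma_Y$ has at least $n\tau/8$ steps. So $\alpha\gamma_Y$ contains at least $n\tau/(8\lambda)\ge k^2|\alpha|+2n$ increments, of which at most $n$ are pending. This proves (2). ∎

### B. Lower bound

We iterate Lemma VI.3 about $\Delta/4$ times. A reader then needs about $\log\Delta$ steps to tell the resulting executions apart. To get an amortized bound, we force many readers to pay this cost simultaneously, even if they try to help one another.

**Lemma VI.4.** $\lambda=\Omega(\log^+\Delta)$.

*Proof.* We may assume that $\Delta$, and hence $n$, is sufficiently large, and that $\lambda\le\Delta$. Let $t=\lfloor\log(\Delta/4)\rfloor$ and $Q=(t+1)^2$.

**A small family of executions.** A *child* of $\alpha$ is $\alpha$ followed by any prefix of $\gamma(\alpha)$, possibly empty. Let $\mathcal D_\ell(\alpha)$ be the set of descendants of $\alpha$ after $\ell$ generations, and write $\mathcal D_\ell$ when $\alpha$ is empty. These sets grow with $\ell$. Also, every prefix of a member of $\mathcal D_\ell(\alpha)$ that extends $\alpha$ is again a member.

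Let $m_0=\max(\kappa,\Delta)$ and $m_{i+1}=2^{2^{m_i}}$. Then
$$\log^*m_{2^t}\le\log^*\kappa+\log^*\Delta+\Delta/2\le\log^*n-3,$$
so $m_{2^t}\le\log\log n$.

Since $\lambda,\kappa,Q\le m_i$, the bound $|\alpha|\le m_i$ implies $|\gamma(\alpha)|\le2m_i\,9^{25m_i^3}$. By induction, for $i\le2^t$, the set $\mathcal D_i$ is well defined and has at most $m_i$ members, each with at most $m_i$ steps. Let $U$ be the set of objects accessed in members of $\mathcal D_{2^t}$. Then $|U|\le\log n$.

**Invariants.** We proceed in phases $s=0,\dots,t$ and write $\ell=2^{t-s}$. After phase $s$, we have an execution $\alpha\pi\sigma$ with the following properties.

- **(I1)** $\alpha\in\mathcal D_{2^t-\ell}$. The block $\pi$ consists of pending writes and test&sets on objects of $U$, by distinct processes that appear in $\alpha$.
- **(I2)** Every object accessed in $\sigma$ is *stable*: it has the same value after $\beta\pi$ for all $\beta\in\mathcal D_\ell(\alpha)$.
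- **(I3)** The processes in $\sigma$ are a set $A$ of *active* readers and at most $s$ *frozen* readers. Each is executing its first read. Active readers have taken exactly $s+1$ steps, and frozen readers at most $s+1$.
- **(I4)** Within $\sigma$, the source of a step, if any, belongs to the same reader or to a frozen reader. For each object, the modifying steps after the last one by a frozen reader (all of them, if there is no such step) belong to at most one reader, called the object's *owner*.

Objects outside $U$ are always stable. By (I4) and Lemma VI.1, erasing any set of active readers from $\sigma$ preserves all the invariants.

In phase $0$, $\alpha$ and $\pi$ are empty, and $\sigma$ consists of the invocations of all $\lfloor n/2\rfloor$ readers.

**No active reader has finished.** Suppose an active reader has returned $x$. Erase the other active readers to obtain $\sigma'$. It accesses a set $Y$ of at most $Q$ objects. The execution $\alpha\pi\sigma'$ contains at most $|\alpha|$ increments, so $x\le k|\alpha|$.

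By (I2), $\sigma'$ runs with the same responses after $\alpha\gamma(\alpha)\pi$. By Lemma VI.3(1), it also does so after $\alpha\gamma_Y\pi$. There, more than $k^2|\alpha|$ increments precede the read, so $x>k|\alpha|$. This is a contradiction.

So every active reader is about to access some object. For $s<t$, the next phase halves $\ell$ and follows one of two cases.

*Case 1: the active readers are about to access at least $\sqrt{|A|}$ distinct objects.* Select one reader for each such object outside $U$. Draw an arc from each selected reader to the owner of its target, if that owner is a different selected reader. This graph has out-degree at most one, so it is 3-colorable.

Keep a largest color class, erase all other active readers, and let each kept reader take one step. The targets are distinct and stable, and none is owned by another remaining reader. The invariants are therefore preserved.

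*Case 2: at least $\sqrt{|A|}$ active readers are about to access the same object $o$.* We first make $o$ stable. If it is already stable, or if no member of $\mathcal D_{\ell/2}(\alpha)$ applies a write or test&set to $o$ after $\alpha$, then halving $\ell$ suffices.

Otherwise, cut such a member just before such a step $e$, and call the result $\alpha'$. Replace $\alpha$ by $\alpha'$ and $\pi$ by $\pi e$. The process of $e$ appears in $\alpha'$ but not in $\alpha$, so (I1) holds. The step $e$ fixes the value of $o$, which is now stable. Since $o$ was not stable before, $\sigma$ does not access it. Since $\mathcal D_{\ell/2}(\alpha')\subseteq\mathcal D_\ell(\alpha)$, the objects that $\sigma$ does access remain stable, with unchanged values.

Now erase the owner of $o$, if there is one. Among the remaining readers about to access $o$, keep at least a third that apply the same primitive, and erase all other active readers. Let each kept reader take its step.

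If the primitive is write, freeze the last of these readers. If it is test&set, freeze the first. If it is read, freeze none. Every new source then belongs to a frozen reader, and $o$ has no owner. The invariants are again preserved.

**Counting steps.** In either case, at least $(\sqrt{|A|}-|U|-1)/3-1$ readers remain active. This is at least $|A|^{1/3}$ whenever $|A|\ge\log^3n$. Since $3^t\le(\log^*n)^2$, induction gives
$$|A|\ge\lfloor n/2\rfloor^{1/3^t}\ge\log^3n$$
throughout the construction.

The final execution has at least $|A|(t+1)$ steps and at most $|A|+t+|\alpha|\le2|A|$ operations. Hence $\lambda\ge(t+1)/2=\Omega(\log\Delta)$. ∎

Lemmas VI.2 and VI.4, together with $\lambda\ge1$, give part 2 of the Main Theorem.

**Theorem VI.5.** *For $n\ge2$ and $k>1$, every deterministic linearizable $k$-multiplicative-accurate counter from read, write and test&set has amortized step complexity $\Omega(F(n,k))$.*

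## VII. Discussion

For $k$ bounded away from $1$, the amortized step complexity of deterministic approximate counting is $\Theta(F(n,k))$, whether or not test&set is available. Any fixed accuracy costs $\Theta(\log n)$, and so does accuracy $n^{1/2-c}$ for any fixed $0<c<1/2$.

Several questions remain. The tables in Section V can be found by exhaustive search, but we have no efficient construction, and our constants are very large. Theorem V.6 depends polynomially on $1/(k-1)$, so it does not close the gap between $\log n$ and $\log^2n$ for exact counters. Finally, the guesser is accurate only on average. We do not know whether a polynomially bounded read/write counter of constant accuracy can have $O(\log n)$ worst-case step complexity.
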